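\documentclass[a4paper,11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmicx,algpseudocode}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption A}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\N}{\mathcal{N}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{How Many Random Indices Does Adaptive Sampling Need? Tight Dimension-Free Bounds for Stable Methods and for Very Large Finite Sums}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Additional sampling methods combine an arbitrary working sample with as little as one random index per iteration. We ask how much randomness a data-dependent choice of samples can save. The problems are averages of $N$ smooth, Lipschitz, non-convex functions in arbitrary dimension, with regular equality constraints or without constraints. Let $T=\epsilon^{-2}$ and allow $bT$ component evaluations, where $b$ lies between a multiple of $\sqrt{\min\{N,T\}}$ and $N^{1-\theta}$ for a fixed $\theta>0$, and $T/\log b$ is large. We prove that $\Theta(T\log N/\log b)$ random bits are necessary and sufficient for finding an $\epsilon$-KKT point. This amounts to one random index every $\log b$ iterations. The lower bound allows indices and points to be arbitrary functions of everything observed so far. It requires one of two conditions: the success of the method survives data perturbations of some positive dimension-independent size, however small, or $N\ge (bT)^{8bT}$. It holds both without constraints and on a sphere. The upper bound is attained by a quadratic penalty method with additional sampling.
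\end{abstract}

\section{Introduction}\label{sec1}

The subject of this paper is the problem
\begin{equation}\label{problem}
\min_{x\in\R^d} f(x):=\frac1N\sum_{i=1}^N f_i(x)\quad\mbox{subject to}\quad h(x)=0,
\end{equation}
with smooth, possibly non-convex components $f_i$ and a known smooth map $h$, which may be absent. Work is measured by the number of component evaluations. After normalization, a full gradient method reaches accuracy $\epsilon$ in $O(T)$ iterations, where $T:=\epsilon^{-2}$.

Subsampling makes these iterations cheaper. Without constraints, recursive gradient estimators \cite{sarah,spider,snvrg,page} need $O(\sqrt{\min\{N,T\}})$ evaluations per iteration on average; see \cite{arjevani,peng} for the corresponding lower bounds. Nonlinear equality constraints have been treated by stochastic sequential quadratic programming \cite{berahas} and by penalty or augmented Lagrangian methods \cite{lu,cui}. Some randomness is indispensable, since deterministic methods need $\Omega(NT)$ evaluations \cite{emmenegger}. The convex case shows a similar gap \cite{woodworth}.

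Additional sampling methods \cite{lsos,trust,aspen} suggest that very little randomness may be enough. In the penalty method ASPEN of Kreji\'c, Krklec Jerinki\'c, Ostoji\'c and Vu\v{c}i\'cevi\'c \cite{aspen}, the sample that defines the step can be selected by any rule. Chance enters through an independent test, possibly on a single index, which accepts the step or enlarges the sample. The analysis in \cite{aspen} is asymptotic, and it leads to a quantitative question. \emph{If samples may be chosen freely in the light of the observed data, how many random indices does an efficient method still need?}

The freedom of choice is what makes the question difficult. A method can build its steps from deterministic samples and use random ones only for verification, so that its iterates show no trace of the random bits. It can return to earlier points and revise its decisions. It can also compute indices from the digits of earlier gradients. A method with few random bits can therefore generate a huge number of index sequences, and the sequence that occurs depends on the hard problem that we are trying to construct.

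The closest result known to us is due to Hoza and Klivans \cite{hoza}. They answer $k$ adaptive estimation queries in $\R^d$, each of which would take $n$ random bits, with $n+O(k\log(d+1))$ bits in total, at the price of an error that grows with $d$. They also prove that $n+\Omega(k)$ bits are needed when the queries are answered online, with one run of the estimator per query. Their stronger bound $\Omega(nk)$ concerns only procedures that return the estimates unchanged. Lower bounds on random bits are also known in information-based complexity, in particular for integration \cite{heinrich}. We are not aware of a bound that grows with the number of iterations and applies to optimization methods with adaptive sampling.

Our contributions are the following. Throughout, $\theta\in(0,1)$ is fixed.
\begin{itemize}
\item[-] We prove that a method with $Q$ component evaluations, $T\le Q\le N^{1-\theta}T$, needs $\Omega(T\log N/\log\min\{Q,N\})$ random bits, once $N$ and $T/\log\min\{Q,N\}$ are large. The choice of indices and points is unrestricted. The bound holds for every method whose success is stable under arbitrarily small perturbations of the data (Definition \ref{reliable}).
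\item[-] If $N\ge Q^{8Q}$, we prove the same bound with no stability requirement. As $N\to\infty$, this covers every method whose cost is independent of $N$.
\item[-] We give a stable quadratic penalty method that matches the bound for $Q=bT$, from $b$ of order $\sqrt{\min\{N,T\}}$ upward. It draws $O(1)$ random indices every $\log b$ iterations, and it solves its data-free subproblems exactly.
\end{itemize}
In these regimes, the budget of one random index per iteration used in \cite{aspen} can thus be reduced by a factor of order $\log b$, and by no more. The lower bounds concern guarantees that hold in every dimension, and our hard problems have very large dimension. Methods that are not stable remain uncovered when $N<Q^{8Q}$.

{\bf Paper organization.} Section \ref{sec2} describes the method and Section \ref{sec3} analyzes it. The lower bounds and the main theorem are proved in Section \ref{sec4}. Section \ref{sec5} lists the remaining questions.

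{\bf Notation.} Norms are Euclidean or spectral, $\log$ has base two, and $[N]=\{1,\dots,N\}$. The Jacobian of $h$ is $\nabla h$. We call $x$ an \emph{$\epsilon$-KKT point} if $\|h(x)\|\le\epsilon$ and $\|\nabla f(x)+\nabla h(x)^T\lambda\|\le\epsilon$ for some $\lambda$. We assume that $\epsilon\le1/2$.

\section{The algorithm}\label{sec2}

We generate samples by the classical two-point construction \cite{chor}. Let $P=2^{\lceil\log N\rceil}$, regard $[N]$ as a subset of the field with $P$ elements, and put $f_i=0$ for the other elements. For $n<N$, a \emph{sample of size $n$} is $\mathcal S=(a+a't_1,\dots,a+a't_n)$, where the $t_j$ are fixed distinct elements and $a,a'$ are independent and uniform. It takes $2\log P$ random bits, and we set
$$f_{\mathcal S}=\frac{P}{Nn}\sum_{j=1}^n f_{a+a't_j}.$$
For $n\ge N$ we set $f_{\mathcal S}=f$.

Let $q=\frac12\|h\|^2$ and let $F=f+\mu q$ be the penalty function. Given a gradient estimate $g$ at $x$, the next point is a solution of
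\begin{equation}\label{step}
\min_y\ \ip{g}{y-x}+\frac M2\|y-x\|^2+\mu q(y).
\end{equation}
No component is evaluated in this subproblem. As in \cite{lu}, the estimate is truncated. We write $\Pi$ for the projection onto the unit ball.

The iterations are grouped into blocks of length $\ell$, and one working sample $\N_k$ serves for a whole block. After the first step the iterates depend on this sample, but the dependence takes about $\log b$ steps to become harmful. An independent additional sample $\D_k$ then carries the gradient estimate from the start of the block to its end, so that the errors of the working sample are discarded. The nesting of estimators follows \cite{spider,snvrg}.

\begin{algorithm}[h]
\caption{Penalty method with rare additional sampling}\label{alg}
\begin{algorithmic}[1]
\State Input: $x_0$, positive integers $b,\ell,p,n_0,I$, and $M,\mu>0$.
\For{$k=0,\dots,I-1$}
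\If{$\ell$ divides $k$}
\If{$p\ell$ divides $k$}
\State Draw $\D_k$ of size $n_0$ and set $v=\nabla f_{\D_k}(x_k)$.
\Else
\State Draw $\D_k$ of size $b\ell$ and set $v=v+\nabla f_{\D_k}(x_k)-\nabla f_{\D_k}(z)$.
\EndIf
\State Set $z=x_k$ and draw $\N_k$ of size $b$.
\Else
\State Set $\N_k=\N_{k-1}$.
\EndIf
\State Set $G_k=v+\nabla f_{\N_k}(x_k)-\nabla f_{\N_k}(z)$ and $g_k=\Pi(G_k)$.
\State Obtain $x_{k+1}$ from \eqref{step} with $x=x_k$ and $g=g_k$.
\EndFor
\State Return one of $x_1,\dots,x_I$, chosen uniformly.
\end{algorithmic}
\end{algorithm}

\section{Convergence analysis}\label{sec3}

We normalize the constants of the objective function to one.

\begin{assumption}\label{A1}
Every $\nabla f_i$ is $1$-Lipschitz and has norm at most $1$, and $f(x_0)-\inf_{\R^d} f\le1$.
\end{assumption}

\begin{assumption}\label{A2}
The Jacobian $\nabla h$ is $L_h$-Lipschitz, $h(x_0)=0$, and there is $\kappa>0$ such that $\|\nabla h(x)^Th(x)\|\ge\kappa\|h(x)\|$ whenever $\|h(x)\|\le1/2$.
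\end{assumption}

The second assumption holds for $h\equiv0$. It also holds for $h(x)=\|x\|^2/r_0^2-1$ and a feasible $x_0$, with constants depending only on $r_0$.

A \emph{method with $Q$ calls and $R$ bits} knows $d,N,\epsilon,h,x_0$ and draws a uniform seed $\omega\in\{0,1\}^R$. It then makes at most $Q$ calls $(i,x)\mapsto(f_i(x),\nabla f_i(x))$ and returns a point. Every index, every query point and the output are arbitrary measurable functions of the seed and the earlier replies. The distance between two problems with the same $d,N,h,x_0$ is
$$\max_i\sup_x\big(|f_i(x)-\tilde f_i(x)|+\|\nabla f_i(x)-\nabla\tilde f_i(x)\|\big).$$

\begin{definition}\label{reliable}
Let $\eta\ge0$ be independent of $d$. A method is \emph{$\eta$-reliable} on a class of problems if, for each problem in the class, at least $2/3$ of the seeds have the following property: with this seed, the method returns an $\epsilon$-KKT point on every problem of the class within distance $\eta$. A method is \emph{stable} if it is $\eta$-reliable for some $\eta>0$.
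\end{definition}

For $\eta=0$ this is the usual guarantee of success with probability $2/3$. Stability asks that a good seed remain good under any sufficiently fine rounding of the data. The radius $\eta$ may depend on $N$ and $\epsilon$ in any way, and neither the iterates nor the indices have to depend continuously on the data.

In this section $C$ denotes constants that depend only on $L_h$ and $\kappa$. Given $b\ge36$, let $\ell$ be the largest integer with $4\ell9^\ell\le b$, and put
$$p=\lfloor b/(8\ell)\rfloor,\quad \Lambda=4/\kappa,\quad M=\max\{4,2L_h\Lambda\},\quad \mu=\max\{2,\Lambda/\epsilon,M\Lambda^2\}.$$
Let $n_0=\lceil 6336\,T\rceil$ and let $I$ be the least power of two with $I\ge768MT$. The entries of a sample are pairwise independent, and $P<2N$. Hence, for a sample of size $n$, the gradient $\nabla f_{\mathcal S}$ is unbiased and $2$-Lipschitz, and its error $e_{\mathcal S}=\nabla f_{\mathcal S}-\nabla f$ satisfies
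\begin{equation}\label{var}
\E\|e_{\mathcal S}(x)\|^2\le\frac2n,\qquad \E\|e_{\mathcal S}(x)-e_{\mathcal S}(z)\|^2\le\frac2n\|x-z\|^2 .
\end{equation}

The first lemma shows that the sensitivity of a step does not grow with the penalty parameter. Let $X=\{x:\mu\|h(x)\|\le\Lambda\}$.

\begin{lemma}\label{lstep}
Suppose that Assumption A\ref{A2} holds. Let $y,y'$ solve \eqref{step} for $(x,g)$ and $(x',g')$, where $x,x'\in X$ and $\|g\|,\|g'\|\le1$. Then $y,y'\in X$ and
$$\|y-y'\|\le2\|x-x'\|+\tfrac12\|g-g'\|.$$
\end{lemma}
\begin{proof}
Let $t=\|y-x\|$. Comparing $y$ with $x$ in \eqref{step} gives
$$\tfrac M2t^2-t+\mu q(y)\le\mu q(x)\le\tfrac1{2M}.$$
Thus $Mt\le3$ and $\mu q(y)\le1/M$, so $\|h(y)\|\le1/2$. The optimality condition
\begin{equation}\label{opt}
g+M(y-x)+\mu\nabla q(y)=0
\end{equation}
now gives $\mu\kappa\|h(y)\|\le4$, that is, $y\in X$. The same holds for $y'$. Next,
\begin{align*}
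q(y')&\ge q(y)+\ip{h(y)}{h(y')-h(y)}\\
&\ge q(y)+\ip{\nabla q(y)}{y'-y}-\tfrac{L_h}2\|h(y)\|\,\|y'-y\|^2.
\end{align*}
Adding the symmetric inequality yields $\mu\ip{\nabla q(y)-\nabla q(y')}{y-y'}\ge-\frac M2\|y-y'\|^2$. It remains to subtract the two conditions \eqref{opt}, multiply by $y-y'$, and use $M\ge4$.
\end{proof}

Consequently, all iterates belong to $X$. We now bound the error caused by reusing the working sample. Write $t_k=\|x_{k+1}-x_k\|$.

\begin{lemma}\label{lblock}
Suppose that Assumptions A\ref{A1} and A\ref{A2} hold. Condition on the run up to the moment when the working sample of a block is drawn. Then, with both sums taken over the block,
$$\sum_k\E\|G_k-\nabla f(x_k)-(v-\nabla f(z))\|^2\le\frac14\sum_k\E t_k^2 .$$
\end{lemma}
\begin{proof}
Number the iterations of the block from zero, let $S^2=\sum_k\E t_k^2$, and write $|\cdot|_2$ for the conditional root mean square. Let $\tilde x_k$ be the iterates obtained from $z$ when $\nabla f_{\N_k}$ is replaced by $\nabla f$. They do not depend on the working sample. Put
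$$\delta_k=\|x_k-\tilde x_k\|,\qquad \xi_k=\|e_{\N_k}(\tilde x_k)-e_{\N_k}(z)\|,\qquad \varrho=\max_k\|\tilde x_k-z\|.$$
By \eqref{var}, $|\xi_k|_2\le\beta\varrho$ with $\beta=\sqrt{2/b}$. Lemma \ref{lstep} gives $\delta_{k+1}\le3\delta_k+\xi_k/2$, so $|\delta_k|_2\le(3^k-1)\beta\varrho/4$. The $k$th error in the statement has norm at most $\xi_k+3\delta_k$, and $|\xi_k+3\delta_k|_2\le3^k\beta\varrho$. Moreover, $\varrho\le\sqrt\ell S+3^\ell\beta\varrho/4$ and $3^\ell\beta\le1$, so $\varrho\le2\sqrt\ell S$. The left-hand side is therefore at most $9^\ell\beta^2\varrho^2/8\le\ell9^\ell S^2/b\le S^2/4$.
\end{proof}

\begin{theorem}\label{upper}
Let $b$ be an integer with $\max\{36,\sqrt{\min\{N,T\}}\}\le b\le N$. Algorithm \ref{alg} is stable on the class given by Assumptions A\ref{A1} and A\ref{A2}. It uses at most $CbT$ calls and $C(1+T/\log b)\log N$ bits.
\end{theorem}
\begin{proof}
Let $e_k=g_k-\nabla f(x_k)$ and $\Sigma=\sum_{k<I}\E t_k^2$. Between two samples of size $n_0$, the error $v-\nabla f(z)$ is a martingale. By \eqref{var}, its second moment is initially at most $2/n_0$, and each block adds at most $\frac2b\sum\E t_k^2$, summed over that block. Each such increment affects at most $p\ell\le b/8$ iterations. Since $\Pi$ does not increase the distance to $\nabla f(x_k)$, Lemma \ref{lblock} gives
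$$\sum_{k<I}\E\|e_k\|^2\le2\Big(\frac\Sigma4+\frac\Sigma4+\frac{2I}{n_0}\Big)=\Sigma+\frac{4I}{n_0}.$$
The smoothness of $f$ and the minimality of $x_{k+1}$ imply
$$F(x_{k+1})-F(x_k)\le\|e_k\|t_k-\tfrac{M-1}2t_k^2\le\tfrac2M\|e_k\|^2-\tfrac M4t_k^2 .$$
Summation yields $\Sigma\le8/M+64I/(M^2n_0)$. By \eqref{opt},
\begin{equation}\label{res}
\nabla F(x_{k+1})=\nabla f(x_{k+1})-g_k-M(x_{k+1}-x_k),
\end{equation}
so $\|\nabla F(x_{k+1})\|\le\|e_k\|+(M+1)t_k$ and
$$\frac1I\sum_{k<I}\E\|\nabla F(x_{k+1})\|^2\le\frac{4M^2\Sigma}I+\frac8{n_0}\le\frac{32M}I+\frac{264}{n_0}\le\frac{\epsilon^2}{12}.$$
Thus the output satisfies $\|\nabla F\|\le\epsilon/2$ for at least $2/3$ of the seeds.

Fix such a seed and a problem of the class within distance $\eta$. By Lemma \ref{lstep} and induction, the quantities $x_k$, $g_k$ and \eqref{res} change by at most $C'\eta$, where $C'$ depends only on $I$ and $M$. For $\eta=\epsilon/(2C')$, the new output $x$ has $\|\nabla F(x)\|\le\epsilon$ for the perturbed problem, and $x\in X$. It is therefore an $\epsilon$-KKT point, with multiplier $\mu h(x)$.

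The samples of sizes $b$ and $b\ell$ cost $O(b)$ calls per iteration. A sample of size $n_0$ costs $\min\{n_0,N\}\le C\min\{b^2,T\}$ calls and is drawn once in $p\ell\ge b/16$ iterations. Finally, each block takes at most $4\log P$ bits, $\ell$ is of order $\log b$, and the output takes $\log I\le CT$ bits.
\end{proof}

\section{Lower bounds}\label{sec4}

Our hard problem is a chain, in the tradition of \cite{carmon,arjevani}, which branches at every stage. Each component reveals the sum of a common descent direction and a signature of its own. The following links shrink the common part until only the signature is left. The position of a method then records the indices that it has used, and the objective can switch off components according to this record. The idea that an answer identifies the sample behind it comes from fingerprinting arguments in adaptive data analysis \cite{hardt}. The remaining task is to decide which components to switch off, given that the method reacts to this decision.

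The parameters of Algorithm \ref{alg} are no longer needed, and we reuse their symbols. Fix $\theta\in(0,1)$, and let $c,C$ denote positive constants depending only on $\theta$. Consider a method with $Q$ calls and $R$ bits. We may suppose that it makes exactly $Q$ calls. Put $s=\min\{Q,N\}$ and assume, with $C$ sufficiently large, that
\begin{equation}\label{range}
N\ge C,\qquad T\le Q\le N^{1-\theta}T,\qquad T\ge C\log s.
\end{equation}
For a small constant $c_1>0$ fixed below, let
$$n=c_1T,\quad \ell=1+\lceil\tfrac12\log s\rceil,\quad K=\Big\lfloor\frac n{4\ell+4}\Big\rfloor,\quad J=\Big\lceil\frac{Q}{\lfloor N/2\rfloor}\Big\rceil,\quad \bar m=\lceil4/\theta\rceil.$$
Then \eqref{range} gives
\begin{equation}\label{count}
1+K(\ell+1)+J\le n,\qquad K\ge\frac{c_1T}{16\log s}.
\end{equation}
We also use the thresholds $\tau=\frac12N^{-K/2}$ and $\delta=\tau/(25N)$.

\subsection{The hard functions}

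A \emph{word} is a sequence $u$ of elements of $[N]$, of length $|u|\le K$. Its children are the words $ui$, and its parent is $u^-$. A \emph{weighting} assigns a number $w(u)\in[0,1]$ to every nonempty word. A word is \emph{live} if all its nonempty prefixes have positive weight. A weighting is \emph{admissible} if every live word of length less than $K$ has at least $N/2$ children of weight one.

The variables are arranged in mutually orthogonal \emph{layers}, ordered lexicographically. The first layer, labelled $(0,\ell)$, is spanned by a unit vector $z_\emptyset=e_\emptyset$. For $1\le k\le K$ and $0\le j\le\ell$, layer $(k,j)$ has its own orthonormal basis $e_u$, $|u|\in\{k-1,k\}$, and the \emph{generators}
$$z_u=e_u+a_je_{u^-},\quad |u|=k,\qquad\mbox{where } a_j=2^{-j}\mbox{ for }j<\ell,\quad a_\ell=0 .$$
Within a layer we write $Z\alpha=\sum_u\alpha_uz_u$. Consecutive layers are joined by \emph{links}, and primes refer to the later layer. The \emph{branching link} of component $i$, from $(k-1,\ell)$ to $(k,0)$, is
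$$\max_{\alpha\ge0,\ \|\alpha\|\le1}\ \sum_{|u|=k-1}\alpha_u\Big(w(ui)\big(\ip y{z_u}+\ip{y'}{z'_{ui}}\big)-\tau\Big)-\tfrac12\|\alpha\|^2 .$$
The \emph{amplifying link} from $(k,j)$ to $(k,j+1)$ is the same for all components:
$$\max_{0\le\beta\le\alpha,\ E(\alpha,\beta)\le1}\ \mathcal L(\alpha,\beta)-\tfrac12E(\alpha,\beta),$$
where
\begin{align*}
\mathcal L(\alpha,\beta)&=\ip y{Z\alpha}+\ip{y'}{Z'(\alpha-\beta)}-\tau\textstyle\sum_u\alpha_u,\\
E(\alpha,\beta)&=\|Z\alpha\|^2-\tfrac12\|\alpha\|^2+\tfrac12\|Z'\beta\|^2-\tfrac14\|\beta\|^2 .
\end{align*}
Notice that $E\ge\frac12\|Z\alpha\|^2+\frac14\|Z'\beta\|^2$ and $\|Z'\alpha\|\le\|Z\alpha\|$. Hence $\|Z\alpha\|^2\le2E$ and $\|Z'(\alpha-\beta)\|^2\le6E$. The link is the conjugate of a function that is $1$-strongly convex in the norm $\sqrt E$, composed with a linear map. So it is convex, and its gradient is $8$-Lipschitz and equals $(Z\alpha,Z'(\alpha-\beta))$ at the maximizer. By the multiplier rule, there is $\nu\ge1$ such that
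\begin{equation}\label{mult}
\mbox{the maximizer also maximizes }\mathcal L-\tfrac\nu2E\mbox{ over }0\le\beta\le\alpha .
\end{equation}
Likewise, a branching link is convex and has the $3$-Lipschitz gradient $\sum_u\alpha_uw(ui)(z_u,z'_{ui})$. Let $\Phi^w_i$ be the coordinate of the first layer plus the sum of all links of component $i$. Its gradient is $16$-Lipschitz. Both $\Phi_i^w$ and its gradient are jointly continuous in the point and in $w$.

We shall also attach ordinary chains to the last layer, whose coordinates are $y_u$. Let $H(t)=\max_{0\le\alpha\le1}(\alpha t-\alpha^2/2)$. Given $U\subseteq[N]^K$ and sets $B_1,\dots,B_J\subseteq[N]$ of size at most $N/2$, a \emph{tail} has $J$ new variables $\zeta_1,\dots,\zeta_J$ and adds to component $i$ the function
\begin{equation}\label{tail}
\sum_{j:\ i\notin B_j}H(\zeta_{j-1}+\zeta_j-1),\qquad \zeta_0:=\chi_U(y):=H\big(\|((y_u-\tau)_+)_{u\in U}\|\big).
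\end{equation}
Here $\chi_U(y)$ is the maximum of $\sum_{u\in U}\alpha_u(y_u-\tau)-\frac12\|\alpha\|^2$ over $\alpha\ge0$, $\|\alpha\|\le1$. By separating the odd and even terms, one sees that a tail is convex with a $5$-Lipschitz gradient. If $\Phi_i$ is $\Phi_i^w$ with at most one tail, then its gradient has norm at most $4$ in each layer and in each tail variable. Thus, by \eqref{count},
\begin{equation}\label{gradbound}
\|\nabla\Phi_i\|\le4\sqrt n .
\end{equation}

Let $\K$ be a set of words that contains the empty word and is closed under taking prefixes. Let $V(\K)$ be the span of the generators $z_u$, $u\in\K$, in all layers. A point $Y$ is \emph{near $\K$} if its part in the layers is within distance $\delta$ of $V(\K)$. The following lemma says that a call discloses nothing except the signatures of the called component. The variable $\beta$ is there for this purpose: it prevents a method from cancelling signatures with the help of $y'$.

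\begin{lemma}\label{local}
Suppose that $Y$ is near $\K$. Then the maximizers in all links and in $\chi_U$ are supported on $\K$. Consequently, $\Phi_i^w(Y)$ and $\nabla\Phi^w_i(Y)$ depend on $w$ only through the numbers $w(ui)$, $u\in\K$, and
$$\nabla\Phi_i^w(Y)\in V\big(\K\cup\{ui:u\in\K,\ |u|<K,\ w(ui)>0\}\big).$$
\end{lemma}
\begin{proof}
In a branching link and in $\chi_U$, the coefficient of $\alpha_u$, $u\notin\K$, is at most $\sqrt3\delta-\tau<0$ for every weighting. Hence $\alpha_u=0$.

Consider an amplifying link with parameters $a,a'$. By \eqref{mult}, after multiplying the maximizer by $\nu$ we may assume that it maximizes $\mathcal L-\frac12E$ over the independent nonnegative variables $\beta_u$ and $\alpha_u-\beta_u$. The pair $(y,y')$ is within $\delta$ of $(Z\xi,Z'\xi')$, where $\xi,\xi'$ are supported on $\K$. Fix a parent word, and let $\bar\alpha,\bar\beta,\bar\xi,\bar\xi'$ be the sums of the respective entries over its children. Up to errors of at most $2\delta$, the partial derivatives with respect to the two variables of a child $u$ are
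\begin{align*}
&g_0+\xi_u-\tfrac12\alpha_u-\tfrac14\beta_u-\tau, && g_0:=a^2(\bar\xi-\bar\alpha)-\tfrac12a'^2\bar\beta,\\
&g_1+\xi_u+\xi'_u-\tfrac12\alpha_u-\tau, && g_1:=a^2(\bar\xi-\bar\alpha)+a'^2\bar\xi'.
\end{align*}
All partial derivatives are nonpositive. It suffices to prove $g_0,g_1<\tau-2\delta$, because then both derivatives are negative for $u\notin\K$. Note that $\tau-2\delta\ge23N\delta$.

If $g_0\ge\tau-2\delta$, then $\xi_u\le\frac34\alpha_u+4\delta$ for all children. Hence $\bar\xi\le\bar\alpha+4N\delta$ and $g_0\le4N\delta$, a contradiction. If $a'=0$, then $g_1=g_0$ and we are done. Otherwise $a'=a/2$. If $g_1\ge\tau-2\delta$, then $\bar\xi+\bar\xi'\le\bar\alpha/2+4N\delta$ in the same way. Since $g_0\ge a^2(\bar\xi-\frac98\bar\alpha)$, this gives
$$g_1\le a^2\big(\tfrac34\bar\xi-\tfrac78\bar\alpha\big)+N\delta\le\tfrac34g_0+N\delta<20N\delta,$$
which is again a contradiction.
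\end{proof}

Next, we show that there is no stationary point before the end of the construction.

\begin{lemma}\label{large}
Let $w$ be admissible. Let $Y$ be near $\K$, where $\K$ consists of live words, each having at most $s$ children in $\K$. Suppose that either
\begin{itemize}
\item[(i)] $\Phi_i=\Phi_i^w$, and $\K$ contains no word of length $K$; or
\item[(ii)] $\Phi_i$ is $\Phi_i^w$ with one tail, $U\supseteq\K\cap[N]^K$, and $\zeta_J\le1$ at $Y$.
\end{itemize}
Then $\Phi=\frac1N\sum_i\Phi_i$ satisfies $\|\nabla\Phi(Y)-\lambda Y\|>10^{-4}$ for all $\lambda\in[0,0.01]$.
\end{lemma}
\begin{proof}
Assume the opposite. In every layer, each term of $\Phi$ contributes a nonnegative combination of generators to the gradient. In the first layer the gradient is at least one, so $\lambda>0$. We claim that the gradient has norm at least $0.1$ in every layer. If not, its parts $p,p'$ in two consecutive layers satisfy $\sigma:=\|p\|\ge0.1>\|p'\|$. Let $\phi$ be the value of the link between these layers, averaged over $i$, and let $(g,g')$ be its gradient. All contributions have nonnegative coordinates, so $\|g'\|\le\|p'\|<0.1$.

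Write $p=\sigma Z\gamma$ with $\gamma\ge0$. Then $\|\gamma\|\le\|Z\gamma\|=1$ and $\tau\sum_u\gamma_u\le1/2$. Use $\alpha=\gamma$, $\beta=0$ as a feasible point in the link. If the link is branching, then $\gamma$ is supported on $\K$ by Lemma \ref{local}, and so the average of $w(ui)$ over $i$ is at least $1/2$ on its support. For both types of link we obtain
$$\lambda\phi\ge\sigma/2-2\cdot10^{-4}-\lambda\ge0.39\sigma .$$
On the other hand, $\phi\le\ip yg+\ip{y'}{g'}$ and $\|(g,g')\|\le3$, whence
$$\lambda\phi\le\sigma\|g\|+0.01+3\cdot10^{-4}\le\sigma(\|g\|+0.11).$$
Thus $\|g\|\ge0.28$. For a branching link the coordinates of $g$ are among those of $g'$, which contradicts $\|g'\|<0.1$.

For an amplifying link, $g=Z\alpha$ and $g'=Z'\alpha-Z'\beta$. We have $\|Z'\alpha\|\ge\|Z\alpha\|/2\ge0.14$. This is clear if $a'=a/2$. If $a'=0$, it follows from $a^2s\le1$, because $\alpha$ is supported on $\K$. By \eqref{mult}, optimality along the ray through the maximizer gives $\mathcal L=\nu E\le\nu$, so $\lambda\nu\ge\lambda\phi\ge0.039$. Comparing $(\alpha,\beta)$ with $(\alpha,0)$ in \eqref{mult} and using $\ip{p'}{Z'\beta}\ge0$, we get
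$$\tfrac18\lambda\nu\|Z'\beta\|^2\le-\ip{\lambda y'}{Z'\beta}\le10^{-4}\|Z'\beta\|.$$
Therefore $\|Z'\beta\|<0.021$ and $\|g'\|>0.1$. The claim follows.

In case (i), the part of $Y$ in the last layer has norm at most $\delta$, which contradicts the claim. In case (ii), the gradient in the last layer is supported on $U$. Using its normalization as a feasible point in $\chi_U$, we obtain $\zeta_0\ge0.099/\lambda-1$. All $\zeta_j$, $j\ge1$, are at least $-10^{-4}/\lambda$. If $\zeta_{j-1}\ge0.099/\lambda-1$, then $\zeta_{j-1}+\zeta_j-1\ge1$. So $\partial\Phi/\partial\zeta_j\ge1/2$ and $\zeta_j\ge0.49/\lambda$. By induction $\zeta_J\ge49$, a contradiction.
\end{proof}

\subsection{Hiding the coordinates}

Reserve $J$ tail variables for each of the $2^R$ seeds. To treat the sphere, where the multiplier can have either sign, we take two copies of all variables, $Y=(Y^+,Y^-)\in\R^D$, and set
$$\Psi_i(Y)=\Phi_i(Y^+)-\Phi_i(Y^-).$$
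Here $\Phi_i$ is $\Phi_i^w$ with at most one tail per seed, and every word belongs to at most $\bar m$ of the sets $U$ of these tails. Then $\nabla\Psi_i$ is $(16+5\bar m)$-Lipschitz, $\Psi_i(0)=0$ and $\|\nabla\Psi_i(0)\|=\sqrt2$.

As in \cite{carmon}, we use a bounded change of variables and a random embedding. Let $r=10^4\sqrt n$. Fix a smooth $\varphi$ with $\varphi(t)=t$ for $t\le1$, $0\le\varphi'\le1$, and $\varphi'(t)=0$ for $t\ge2$. Put $\rho(x)=r\varphi(\|x\|/r)x/\|x\|$. This map is the identity for $\|x\|\le r$ and is bounded by $2r$. Its Jacobian has norm at most one and is $(C/r)$-Lipschitz. For a $d\times D$ matrix $A$ with
\begin{equation}\label{iso}
\|A^TA-\mathrm{Id}\|\le10^{-4}/(12\sqrt n),
\end{equation}
define
$$F_i(x)=\tfrac{r^2}{100}H(\|x\|/r)-\Psi_i(A^T\rho(x)).$$
Since $\|A^T\rho(x)\|\le4r$, the gradient of $F_i$ is bounded by $Cr$ and is $L_1$-Lipschitz, with $L_1$ depending only on $\theta$. Also, $F_i(x)-\inf F_i\le Cr^2$ for $\|x\|\le r$. None of these constants depends on $c_1$. Let $\varsigma=4\cdot10^4\epsilon$ and
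$$f_i(x)=\frac{\varsigma^2}{L_1}F_i\Big(\frac{L_1x}{\varsigma}\Big),\qquad r_0=\frac{\varsigma r}{2L_1}.$$
We have $\varsigma r=4\cdot10^8\sqrt{c_1}$. So we can fix $c_1$ such that Assumption A\ref{A1} holds whenever $\|x_0\|\le r_0$, and then $r_0$ depends only on $\theta$. We take either $h\equiv0$ and $x_0=0$, or $h(x)=\|x\|^2/r_0^2-1$ and a fixed feasible $x_0$. From now on, the method is viewed in the variables of $F_i$.

\begin{lemma}\label{transfer}
Suppose that $x$ corresponds to an $\epsilon$-KKT point, and let $Y=A^T\rho(x)$. If the average $\Psi$ of the $\Psi_i$ satisfies $\|\nabla\Psi(Y)\|\le6\sqrt n$, then $\|\nabla\Phi(Y^\pm)-\lambda Y^\pm\|\le10^{-4}$ for one of the signs and some $\lambda\in[0,0.01]$.
\end{lemma}
\begin{proof}
In the present variables, the stationarity residual is at most $10^{-4}/4$, and the gradient of $\Psi(A^T\rho(\cdot))$ at $x$ has norm at most $12\sqrt n$. Without constraints we must have $\|x\|\le r$, since otherwise the first term of $F_i$ has a gradient of norm $100\sqrt n$. With the constraint, $|h|\le1/2$ implies $r/4\le\|x\|\le r$. In both cases $\|A\nabla\Psi(Y)-\lambda'x\|\le10^{-4}/4$ for some real $\lambda'$. In the first case $\lambda'=0.01$, and in the second $|\lambda'|\le52\sqrt n/r<0.01$. Multiplying by $A^T$ and using \eqref{iso}, we get $\|\nabla\Psi(Y)-\lambda'Y\|\le10^{-4}$. Take $\lambda=|\lambda'|$ and the copy given by the sign of $\lambda'$.
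\end{proof}

We now define the \emph{isolated run} $(\omega,w)$ of a seed $\omega$. Divide its calls into $J$ consecutive windows of at most $\lfloor N/2\rfloor$ calls, and let $B_j$ be the set of indices called in window $j$. A call in window $j$ is answered by means of $\Phi_i^w$ and the tail of $\omega$ with $U=[N]^K$, keeping only the terms of \eqref{tail} that precede the $j$th. These terms are determined by the earlier windows. Such windows are the usual device against deterministic methods \cite{woodworth,emmenegger}.

Let $\K_t$ be the set of live words that are subsequences of the first $t$ indices. We say that these words are \emph{reached}. Each has at most $s$ reached children. Let $V_t\subseteq\R^D$ be spanned, in both copies, by $V(\K_t)$ and the variables $\zeta_1,\dots,\zeta_{j-1}$ of $\omega$, where $j$ is the window of call $t$ and $j=1$ for $t=0$. Denote the query points by $x_1,\dots,x_Q$ and the output by $x_{Q+1}$, and put $Y_t=A^T\rho(x_t)$.

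\begin{lemma}\label{hide}
For every finite set $\mathcal W$ of weightings there are $d$ and a matrix $A$ satisfying \eqref{iso} such that, in every isolated run $(\omega,w)$ with $w\in\mathcal W$,
$$\operatorname{dist}(Y_t,V_{t-1})\le\delta,\qquad t=1,\dots,Q+1.$$
\end{lemma}
\begin{proof}
Let $A$ have independent centered Gaussian entries of variance $1/d$. Fix a run and stop it at the first violation. Before that, Lemma \ref{local} shows that the gradient in $\R^D$ used in reply $t$ lies in $V_t$. The reply is thus determined by the past, by $Y_t$, and by the restriction of $A$ to $V_t$.

Apply the Gram--Schmidt process to $\rho(x_1),\rho(x_2),\dots$ to obtain $o_1,o_2,\dots$, with $o_t=0$ in case of linear dependence. The vector $o_t$ is determined by $A^To_1,\dots,A^To_{t-1}$ and the restriction of $A$ to $V_{t-1}$. These are adaptively chosen linear measurements. Conditionally on them, the block of $A$ from $V_{t-1}^\perp$ to $\{o_1,\dots,o_{t-1}\}^\perp$ therefore keeps its Gaussian law. Hence $\operatorname{dist}(A^To_t,V_{t-1})^2$ has conditional mean at most $D/d$. The spaces $V_t$ increase, so
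$$\operatorname{dist}(Y_t,V_{t-1})^2\le4r^2\sum_{k\le t}\operatorname{dist}(A^To_k,V_{k-1})^2 .$$
The probability of a violation is thus at most $4r^2(Q+1)D/(d\delta^2)$. The number of runs does not depend on $d$, and \eqref{iso} holds with probability tending to one as $d\to\infty$. A union bound completes the proof.
\end{proof}

The order of choices matters. The matrix $A$ is fixed first, for all weightings in $\mathcal W$ at once, and only then is the weighting selected. The method can therefore gain no randomness from the embedding.

\subsection{The choice of weights}

We want to switch off the words that many seeds reach. However, a change of weights changes the indices that the method calls. For stable methods we resolve this circularity by a fixed point. The exponential potential is in the spirit of Erd\H{o}s and Selfridge \cite{erdos}. Topological arguments have been used for a related purpose, namely limits on replicability, in \cite{chase}.

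\begin{theorem}\label{stable}
Suppose that \eqref{range} holds and that the method is stable on the problems satisfying Assumption A\ref{A1}, for one of the two choices of $h$. Then $R>\frac\theta4K\log N$.
\end{theorem}
\begin{proof}
Let the method be $\eta$-reliable with $\eta>0$, and assume that $R\le\frac\theta4K\log N$. By uniform continuity in $(w,Y)$ for $\|Y\|\le4r$, there is an integer $G$ with the following property. If the tails are kept and the weights change by at most $1/G$, then the problem moves by at most $\eta$. This $G$ does not depend on $d$ or $A$. Let $\mathcal W$ consist of the weightings with values in $\{0,1/G,\dots,1\}$, and fix $A$ by Lemma \ref{hide}.

\emph{A self-consistent weighting.} For any weighting $w$, let $\tilde w\in\mathcal W$ be obtained by rounding the entries to adjacent grid values, independently and without bias. In the isolated run $(\omega,\tilde w)$, let $t(u)$ be the first time at which $u$ is a subsequence of the called indices, with $t(u)=\infty$ if there is none. Put $m=Q/K$, $\sigma=m/(m+1)$, and
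$$P_u(w)=\E_{\omega,\tilde w}\,\sigma^{t(u)},\qquad \pi_k=(4m/N)^k .$$
The function $P_u$ is continuous whatever the method does, because the law of $\tilde w$ depends continuously on $w$. The finite times $t(ui)$, $i\in[N]$, are distinct and larger than $t(u)$. Therefore
\begin{equation}\label{children}
\sum_iP_{ui}(w)\le(\sigma+\sigma^2+\cdots)P_u(w)=mP_u(w).
\end{equation}
By Brouwer's theorem, there is a weighting $w$ such that
$$w(u)=\min\big\{1,\max\{0,\,2-2P_u(w)/\pi_{|u|}\}\big\}\quad\mbox{for all nonempty }u.$$
Every live word satisfies $P_u\le\pi_{|u|}$, and every word of weight less than one satisfies $P_u>\pi_{|u|}/2$. By \eqref{children}, a live word of length $k$ has at most $2m\pi_k/\pi_{k+1}=N/2$ children of the latter kind. Hence $w$ is admissible. So are its roundings, since they preserve zeros and ones.

\emph{Separation of the seeds.} For each seed $\omega$ draw an independent rounding $w^\omega$ of $w$. Let $U_\omega$ be the set of words of length $K$ reached in the isolated run $(\omega,w^\omega)$. These runs are independent. Only words that are live for $w$ can be reached, and $\sigma^{-Q}\le e^K$. So, for every $u\in[N]^K$,
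\begin{equation}\label{light}
\sum_\omega\mathbb P(u\in U_\omega)\le2^R\sigma^{-Q}\pi_K\le2^R(4em/N)^K\le N^{-\theta K/4}=:\varepsilon_1 .
\end{equation}
Here we used $4em\le CN^{1-\theta}\log N\le N^{1-\theta/2}$, which follows from \eqref{range} and \eqref{count}. By independence, the probability that some word belongs to more than $\bar m$ of the sets $U_\omega$ is at most $N^K\varepsilon_1^{\bar m+1}\le\varepsilon_1\le0.1$.

Call $\omega$ \emph{separated} if, at each of the points $Y_1,\dots,Y_{Q+1}$ of its run, the coordinates of the last layers satisfy
$$\sum_{\omega'\ne\omega}\ \sum_{u\in U_{\omega'}}\big((y^+_u)^2+(y^-_u)^2\big)<1 .$$
Conditionally on the run of $\omega$, this sum has mean at most $16r^2\varepsilon_1$ by \eqref{light}. Since $T\le CK\log N$, the probability that $\omega$ is not separated is at most
$$16r^2(Q+1)\varepsilon_1\le CN(K\log N)^2N^{-\theta K/4}\le0.1,$$
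because $K$ and $N$ are large. By Markov's inequality, we can fix the roundings so that at least half of the seeds are separated and no word lies in more than $\bar m$ sets.

\emph{One problem for all seeds.} For each seed $\omega$, attach the tail given by $U_\omega$ and the sets $B_1,\dots,B_J$ of its run. Let $\mathcal P$ be the problem with all these tails and the weighting $w$. Let $\mathcal P_\omega$ have the same tails and the weighting $w^\omega$. All these problems satisfy Assumption A\ref{A1}, and $\mathcal P_\omega$ is within distance $\eta$ of $\mathcal P$.

Fix a separated seed $\omega$ and a point of its isolated run. For $\omega'\ne\omega$ we have $\chi_{U_{\omega'}}<1/2$ at this point, and the tail variables of $\omega'$ are at most $\delta$, in both copies. So the tail of $\omega'$ vanishes in a neighborhood. By Lemma \ref{local}, $\chi_{U_\omega}$ and $\chi_{[N]^K}$ have the same value and gradient there. If the point belongs to a call in window $j$, then the $j$th term of the tail of $\omega$ is absent, because the called index is in $B_j$. The later terms vanish, because $|\zeta_j|,\dots,|\zeta_J|\le\delta$. By induction, the run of $\omega$ on $\mathcal P_\omega$ is exactly its isolated run.

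At the output, only the tail of $\omega$ can be active, so $\|\nabla\Psi\|\le6\sqrt n$ by \eqref{gradbound}. Both copies are near $\K_Q$ and have $\zeta_J\le\delta$. Lemmas \ref{large}(ii) and \ref{transfer} show that the output is not an $\epsilon$-KKT point of $\mathcal P_\omega$. Thus at least half of the seeds fail within distance $\eta$ of $\mathcal P$, contrary to Definition \ref{reliable}.
\end{proof}

For very large $N$ no perturbation is needed. We switch words off as they become popular, with a threshold that grows in time. Few seeds have then seen a word before its weight changes.

\begin{theorem}\label{exact}
Suppose that \eqref{range} holds, that $N\ge Q^{8Q}$, and that the method is $0$-reliable on the problems satisfying Assumption A\ref{A1}, for one of the two choices of $h$. Then $R\ge\frac12K\log N$.
\end{theorem}
\begin{proof}
Now $J=1$, so isolated runs are ordinary runs on problems without tails. Fix $A$ by Lemma \ref{hide} for all weightings with values in $\{0,1\}$. Say that a run \emph{touches} a word by time $t$ if all letters of the word are among its first $t$ indices. By Lemma \ref{local} and induction, a change of the weights of words not touched by time $t$ preserves the first $t$ replies and the first $t+1$ indices.

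Let $\Lambda=4Q^{K+1}$ and $\pi_k=(2Q^2/N)^k$. Start with $w_0\equiv1$ and the set $\Omega_0$ of all seeds. For $t=1,\dots,Q$, consider the runs under $w_{t-1}$. Let $P_t(u)$ be $2^{-R}$ times the number of seeds in $\Omega_{t-1}$ that touch $u$ by time $t$. Obtain $w_t$ from $w_{t-1}$ by setting to zero the weights of all words with
$$P_t(u)>\Lambda^t\pi_{|u|}.$$
Obtain $\Omega_t$ by deleting from $\Omega_{t-1}$ the seeds that touch, by time $t-1$, a word whose weight has just changed. The seeds in $\Omega_t$ have the same first $t$ indices under $w_t$ and $w_{t-1}$.

A run touches at most $Q^k$ words of length $k$. So at most $Q^k/(\Lambda^t\pi_k)$ such words change at step $t$. Nothing is deleted at step one. For $t\ge2$, each changed word survived step $t-1$, and thus causes the deletion of at most a fraction $\Lambda^{t-1}\pi_k$ of all seeds. Altogether, the deleted fraction is at most $Q\sum_{k=1}^KQ^k/\Lambda\le1/2$.

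If $u$ is live for $w_Q$ and $|u|=k<K$, then $\sum_iP_t(ui)\le QP_t(u)\le Q\Lambda^t\pi_k$ for all $t$. So $u$ loses at most $Q\pi_k/\pi_{k+1}$ children per step, and at most $N/2$ in total. Hence $w_Q$ is admissible.

Finally, $\Lambda^Q\pi_K\le(Q^{4Q}/N)^K\le N^{-K/2}$. If $R<\frac12K\log N$, this is less than $2^{-R}$. Every word of length $K$ touched by a seed in $\Omega_Q$ then has weight zero, so these seeds reach no word of length $K$ under $w_Q$. By \eqref{gradbound} and Lemmas \ref{large}(i) and \ref{transfer}, all of them fail on the same problem. This contradicts $0$-reliability.
\end{proof}

Combining the two cases with the analysis of Algorithm \ref{alg}, we arrive at the main result.

\begin{theorem}\label{main}
For every $\theta\in(0,1)$ there are $c,C,r_0>0$ with the following properties. Consider the problems \eqref{problem} of all dimensions that satisfy Assumption A\ref{A1}, either without constraints or with $h(x)=\|x\|^2/r_0^2-1$ and a feasible $x_0$. Let $T=\epsilon^{-2}$.
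\begin{itemize}
\item[(a)] Let $N\ge C$, $T\le Q\le N^{1-\theta}T$ and $T\ge C\log\min\{Q,N\}$. If $\eta>0$ or $N\ge Q^{8Q}$, then every $\eta$-reliable method with $Q$ calls and $R$ bits satisfies
$$R\ge c\,\frac{T\log N}{\log\min\{Q,N\}}.$$
\item[(b)] Let $Q=bT$, where $C\sqrt{\min\{N,T\}}\le b\le N^{1-\theta}$ and $T\ge C\log b$. The least number of bits of a stable method with $Q$ calls lies between
$$c\,\frac{T\log N}{\log b}\qquad\mbox{and}\qquad C\,\frac{T\log N}{\log b}.$$
If $N\ge Q^{8Q}$, the same is true for the least number of bits of an arbitrary method with $Q$ calls and success probability at least $2/3$.
\end{itemize}
\end{theorem}
\begin{proof}
Part (a) follows from Theorems \ref{stable} and \ref{exact} and from \eqref{count}. In part (b), we have $Q\le b^3$ if $T\le N$, and $N\le b^2$ otherwise. Thus $\log\min\{Q,N\}\le3\log b$, and (a) gives the lower bound after an adjustment of the constants. For the upper bound, apply Theorem \ref{upper} with a sample size equal to a sufficiently small constant multiple of $b$.
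\end{proof}

\section{Conclusions}\label{sec5}

Under the conditions of Theorem \ref{main}(b), a random index supports order $\log b$ iterations of a dimension-free method. No rule for selecting the remaining indices from the observed data improves this order. The conclusion applies to adaptive sample sizes, importance sampling and acceptance tests alike, since the lower bound places no restriction on how indices are chosen. A penalty method with additional sampling attains it.

Three questions remain open. The first is whether stability can be dropped when $N$ is polynomial in $Q$. The second is the behavior for $b=N^{1-o(1)}$. The third is how much randomness can be saved when the dimension is moderate.

\begin{thebibliography}{99}
\bibitem{arjevani} {\sc Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, \& B. Woodworth} (2023). Lower bounds for non-convex stochastic optimization. {\em Mathematical Programming, 199, 165--214.}

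\bibitem{berahas} {\sc A. S. Berahas, F. E. Curtis, D. Robinson, \& B. Zhou} (2021). Sequential quadratic optimization for nonlinear equality constrained stochastic optimization. {\em SIAM Journal on Optimization, 31(2), 1352--1379.}

\bibitem{carmon} {\sc Y. Carmon, J. C. Duchi, O. Hinder, \& A. Sidford} (2020). Lower bounds for finding stationary points I. {\em Mathematical Programming, 184, 71--120.}

\bibitem{chase} {\sc Z. Chase, S. Moran, \& A. Yehudayoff} (2023). Stability and replicability in learning. {\em Proceedings of FOCS.}

\bibitem{chor} {\sc B. Chor \& O. Goldreich} (1989). On the power of two-point based sampling. {\em Journal of Complexity, 5(1), 96--106.}

\bibitem{cui} {\sc Y. Cui, Q. Shi, X. Wang, \& X. Xiao} (2026). A Fletcher's augmented Lagrangian-based stochastic first-order method for nonconvex equality-constrained optimization. {\em arXiv:2606.28230.}

\bibitem{lsos} {\sc D. Di Serafino, N. Kreji\'c, N. Krklec Jerinki\'c, \& M. Viola} (2023). LSOS: Line-search second-order stochastic optimization methods for nonconvex finite sums. {\em Mathematics of Computation, 92(341), 1273--1299.}

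\bibitem{emmenegger} {\sc N. Emmenegger, R. Kyng, \& A. N. Zehmakan} (2021). On the oracle complexity of higher-order smooth non-convex finite-sum optimization. {\em arXiv:2103.05138.}

\bibitem{erdos} {\sc P. Erd\H{o}s \& J. L. Selfridge} (1973). On a combinatorial game. {\em Journal of Combinatorial Theory, Series A, 14, 298--301.}

\bibitem{spider} {\sc C. Fang, C. J. Li, Z. Lin, \& T. Zhang} (2018). SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. {\em Proceedings of NeurIPS.}

\bibitem{hardt} {\sc M. Hardt \& J. Ullman} (2014). Preventing false discovery in interactive data analysis is hard. {\em Proceedings of FOCS.}

\bibitem{heinrich} {\sc S. Heinrich} (2020). Lower bounds for the number of random bits in Monte Carlo algorithms. {\em arXiv:2012.12774.}

\bibitem{hoza} {\sc W. M. Hoza \& A. R. Klivans} (2018). Preserving randomness for adaptive algorithms. {\em Proceedings of RANDOM; arXiv:1611.00783.}

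\bibitem{trust} {\sc N. Kreji\'c, N. Krklec Jerinki\'c, A. Mart\'{\i}nez, \& M. Yousefi} (2024). A non-monotone trust-region method with noisy oracles and additional sampling. {\em Computational Optimization and Applications, 89(1), 247--278.}

\bibitem{aspen} {\sc N. Kreji\'c, N. Krklec Jerinki\'c, T. Ostoji\'c, \& N. Vu\v{c}i\'cevi\'c} (2025). ASPEN: An additional sampling penalty method for finite-sum optimization problems with nonlinear equality constraints. {\em arXiv:2508.02299.}

\bibitem{page} {\sc Z. Li, H. Bao, X. Zhang, \& P. Richt\'arik} (2021). PAGE: A simple and optimal probabilistic gradient estimator for nonconvex optimization. {\em Proceedings of ICML.}

\bibitem{lu} {\sc Z. Lu, S. Mei, \& Y. Xiao} (2024). Variance-reduced first-order methods for deterministically constrained stochastic nonconvex optimization with strong convergence guarantees. {\em arXiv:2409.09906.}

\bibitem{sarah} {\sc L. M. Nguyen, J. Liu, K. Scheinberg, \& M. Tak\'a\v{c}} (2017). SARAH: A novel method for machine learning problems using stochastic recursive gradient. {\em Proceedings of ICML.}

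\bibitem{peng} {\sc Y. Peng, Z. Tang, \& W. Jia} (2026). Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness. {\em arXiv:2609.00045.}

\bibitem{woodworth} {\sc B. Woodworth \& N. Srebro} (2016). Tight complexity bounds for optimizing composite objectives. {\em Proceedings of NeurIPS.}

\bibitem{snvrg} {\sc D. Zhou, P. Xu, \& Q. Gu} (2018). Stochastic nested variance reduction for nonconvex optimization. {\em Proceedings of NeurIPS.}
\end{thebibliography}
\end{document}
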